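# Short Proofs of Two Separations in Monotonic and Conservative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give simpler proofs of Jain's two separation theorems for indexed families. Our witness for the first theorem is learned strongly monotonically with a single mind change, and it defeats all iterative learners, monotonic or not.

*Key words:* Inductive Inference, Indexed Families, Iterative Learning, Monotonicity, Conservativeness.

## 1 Introduction

In Gold's model of learning [Gol67], a machine reads an endless stream of data about an unknown language and keeps guessing which language it is. It succeeds if it eventually settles on one correct guess. The stream is either a text, which lists the members of the language, or an informant, which classifies every number as a member or a non-member. We are concerned with indexed families [Ang80], that is, classes of uniformly decidable languages. Jain [Jai09] answered two questions of Lange and Zeugmann about such families, and we reprove both answers from the definitions.

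The first question [LZ92] concerns strongly monotonic learners, which never drop an element from their conjecture, and iterative learners, which remember nothing except their conjecture. Jain showed that, for informants, requiring both properties is more restrictive than requiring only the first. His family contains three kinds of languages, one of them parametrized by arbitrary finite sets. His learner has four cases and no bound on its mind changes, and his negative argument starts from the existence of stabilizing sequences [BB75,Ful90].

Our family consists of the empty set and the sets with characteristic sequence $0\cdots0\,1\cdots1\,0\,1\,1\,1\cdots$. The learner performs one test and changes its mind at most once. The negative argument uses explicit informants and needs no theorem on stabilizing sequences. A few more lines show that the family has no iterative learner at all, which strengthens Jain's theorem.

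We keep Jain's key observation, that an iterative learner which has converged forgets a negative datum it will need later. Two other works contain related ideas. Aschenbach, Kötzing and Seidel [AKS18, Section 5] separate informants from texts with a strongly monotonic learner that looks for the minimum of its target and for one exceptional point. Making an iterative learner converge twice, as we do for the strengthening, is a technique used by Khazraei, Kötzing and Seidel [KKS20, Section 3].

The second question [LZ93] concerns conservative learners, which keep a conjecture until the data refute it. Jain constructed an indexed family that is learnable from texts with two mind changes but has no conservative learner. Here our simplification is more modest. We keep the shape of his languages and the overgeneralization argument, which goes back to Angluin [Ang80]. However, his family and its learner are defined by simulating an enumeration of all learning machines, whereas we read the family directly off the function $i\mapsto\varphi_i(i)$. Defining such families from the computations $\varphi_i(i)$ is a device of Lange and Zeugmann; see [ZL95].

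## 2 Preliminaries

We follow the notation of [Jai09]. Languages are subsets of $N=\{0,1,2,\ldots\}$, and $\langle\cdot,\cdot\rangle$ is a computable bijection from $N\times N$ onto $N$. We write $\varphi_0,\varphi_1,\ldots$ for a standard numbering of the partial recursive functions and $W_i$ for the domain of $\varphi_i$. The set $K=\{i:\varphi_i(i)\text{ is defined}\}$ is infinite and recursively enumerable (r.e.).

A *hypothesis space* is a sequence of languages $\mathcal H=H_0,H_1,\ldots$ such that $\{\langle j,x\rangle:x\in H_j\}$ is r.e. We call $j$ an *index* for $H_j$. The space is *decidable* if this set is recursive, and it is *class preserving* for $\mathcal L$ if $\{H_j:j\in N\}=\mathcal L$. An *indexed family* is a class that has a decidable class preserving hypothesis space.

A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ occurs; $\#$ is a pause symbol. The set of numbers occurring in a segment $\sigma$ of a text is $\mathrm{content}(\sigma)$. An *informant* for $L$ is an infinite sequence whose entries are exactly the pairs $(x,1)$ with $x\in L$ and $(x,0)$ with $x\notin L$, in any order and possibly repeated. Finite initial segments of informants are *information segments*. We use $S[n]$ for the first $n$ entries of $S$, $|\sigma|$ for length, and $\diamond$ for concatenation.

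A *learner* is a partial recursive map from finite data sequences to $N\cup\{?\}$, where $?$ means "no conjecture". A *mind change* of $\mathbf M$ on $S$ is an $n$ with $?\neq\mathbf M(S[n])\neq\mathbf M(S[n+1])$. In the following definitions, conjectures are read in a hypothesis space $\mathcal H$.

**Definition 1** [Gol67] $\mathbf M$ **TxtEx**-identifies (respectively, **InfEx**-identifies) $\mathcal L$ if, for every text (respectively, informant) $S$ for any $L\in\mathcal L$, the values $\mathbf M(S[n])$ are all defined and are eventually equal to one fixed index for $L$.

**Definition 2** [Jan91] $\mathbf M$ **InfSMon**-identifies $\mathcal L$ if it **InfEx**-identifies $\mathcal L$ and is *strongly monotonic*: whenever it outputs an index $j$ and later an index $k$ on an informant for a member of $\mathcal L$, we have $H_j\subseteq H_k$.

**Definition 3** [Wie76] A learner $\mathbf M$ from informants is *iterative* if $\mathbf M(\sigma)=\mathbf M(\sigma')$ implies $\mathbf M(\sigma\diamond d)=\mathbf M(\sigma'\diamond d)$ for every datum $d$ such that both extensions are information segments.

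By induction, the same implication holds with a finite sequence of data in place of $d$. Iterative learners may be partial. This causes no difficulty below, since we run them only on segments that extend to informants for languages they identify.

**Definition 4** [Ang80] $\mathbf M$ *conservatively identifies* $\mathcal L$ if it **TxtEx**-identifies $\mathcal L$ and the following holds on every text $T$ for a member of $\mathcal L$: if $m<n$, $\mathbf M(T[m])=j\in N$ and $\mathrm{content}(T[n])\subseteq H_j$, then $\mathbf M(T[n])=j$.

## 3 Results

We begin with Theorem 5 of [Jai09], adding a mind change bound to part (a).

**Theorem 5** *For some indexed family $\mathcal L$, both of the following hold.*

(a) *$\mathcal L$ is **InfSMon**-identifiable with at most one mind change, in a decidable class preserving hypothesis space.*

(b) *Whatever the hypothesis space, $\mathcal L$ is not **InfSMon**-identified by any iterative learner.*

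PROOF. For $a\in N$ and $b\ge a+2$, put
$$L_{a,b}=\{x: x>a,\ x\neq b\}.$$
Let $\mathcal L$ consist of these sets and $\emptyset$. Setting $H_0=\emptyset$ and $H_{1+\langle a,k\rangle}=L_{a,\,a+2+k}$ gives a decidable class preserving hypothesis space.

(a) The learner conjectures $\emptyset$ until it has seen three data of the form
$$(a,0),\quad(a+1,1),\quad(b,0)\qquad\text{with } b\ge a+2,$$
and from then on conjectures $L_{a,b}$ for the first such triple it finds. An informant for $\emptyset$ contains no such triple. An informant for $L_{a,b}$ contains exactly one, namely the one displayed: the only non-members followed by a member are $a$ and $b$, and the only non-member above $a$ is $b$. So the learner converges correctly, and its only possible mind change leads from $\emptyset$ to the target.

(b) Let $\mathbf M$ be an iterative learner that **InfEx**-identifies $\mathcal L$. We show that it is not strongly monotonic.

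On the informant $(0,0),(1,0),(2,0),\ldots$ for $\emptyset$, the output of $\mathbf M$ is constant from some segment $\sigma=(0,0),\ldots,(a,0)$ on. Each $(b,0)$ with $b>a$ is therefore read while the conjecture is $\mathbf M(\sigma)$, and leaves it unchanged. Since $\mathbf M$ is iterative,
$$\mathbf M(\sigma\diamond(b,0))=\mathbf M(\sigma)\qquad\text{for all } b>a. \tag{1}$$

Let $P=(a+1,1),(a+3,1),(a+4,1),\ldots$ list the positive data for $L_{a,a+2}$. Then $\sigma\diamond(a+2,0)\diamond P$ is an informant for $L_{a,a+2}$, so $\mathbf M(\sigma\diamond(a+2,0)\diamond\tau)$ is an index for $L_{a,a+2}$ for some initial segment $\tau$ of $P$. By (1) and iterativeness, $\mathbf M(\sigma\diamond\tau)$ is the same index.

Choose $b>a+2$ not mentioned in $\tau$. Then $\sigma\diamond\tau$ extends to an informant for $L_{a,b}$. On that informant $\mathbf M$ conjectures $L_{a,a+2}$, which contains $b$, and later $L_{a,b}$, which does not. ∎

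The same family gives a stronger separation.

**Proposition 6** *Whatever the hypothesis space, the family $\mathcal L$ above is not **InfEx**-identified by any iterative learner.*

PROOF. Suppose $\mathbf M$ is such a learner, and take $a$, $\sigma$ and $P$ as in the previous proof. Since $\mathbf M$ converges on $\sigma\diamond(a+2,0)\diamond P$, equation (1) shows that its output along $\sigma\diamond P$ is constant from some segment $\sigma\diamond\tau$ on. The argument for (1) then gives
$$\mathbf M(\sigma\diamond\tau\diamond(x,1))=\mathbf M(\sigma\diamond\tau)\qquad\text{for all } x>a+2 \text{ not mentioned in }\tau. \tag{2}$$
Take two such numbers $b\ne c$, and let $Q$ list the pairs $(x,1)$ with $x>a$ and $x\notin\{b,c\}$. Then
$$\sigma\diamond(b,0)\diamond\tau\diamond(c,1)\diamond Q\qquad\text{and}\qquad\sigma\diamond(c,0)\diamond\tau\diamond(b,1)\diamond Q$$
are informants for the distinct languages $L_{a,b}$ and $L_{a,c}$. By (1), (2) and iterativeness, the output on either one after $n$ entries of $Q$ is $\mathbf M(\sigma\diamond\tau\diamond Q[n])$. Hence $\mathbf M$ fails on at least one of them. ∎

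We turn to Theorem 6 of [Jai09]. Its bound of two mind changes cannot be lowered, because indexed families learnable from texts with one mind change have conservative learners [LZ93].

**Theorem 7** *For some indexed family $\mathcal L$, both of the following hold.*

(a) *$\mathcal L$ is **TxtEx**-identified, in a decidable class preserving hypothesis space, by a learner that makes at most two mind changes on every text, including texts for languages outside $\mathcal L$.*

(b) *$\mathcal L$ is not conservatively identifiable in $W_0,W_1,\ldots$ or in any other hypothesis space.*

PROOF. Let $\mathcal L$ consist of the sets
$$X_i=\{\langle i,x\rangle:x\in N\}\quad(i\in N),\qquad F_i=\{\langle i,x\rangle:x\le\varphi_i(i)\}\quad(i\in K).$$
Let $k_0,k_1,\ldots$ be a one-to-one recursive enumeration of $K$. Setting $H_{2i}=X_i$ and $H_{2t+1}=F_{k_t}$ gives a decidable class preserving hypothesis space.

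(a) The learner outputs $?$ until it sees a number. If the first number in its input $\sigma$ lies in $X_i$, it looks for a $t\le|\sigma|$ with $k_t=i$ and $\mathrm{content}(\sigma)\subseteq H_{2t+1}$. It outputs $2t+1$ if there is one, and $2i$ otherwise.

Along any text, $i$ is fixed and at most one $t$ has $k_t=i$. The condition $t\le|\sigma|$ stays true once it is true, and the inclusion stays false once it is false. So the only possible mind changes are one from $2i$ to $2t+1$ and one back. On a text for $F_i$ the learner converges to $2t+1$. On a text for the infinite set $X_i$ it converges to $2i$.

(b) Suppose $\mathbf M$ conservatively identifies $\mathcal L$ in a hypothesis space $G_0,G_1,\ldots$. Given $i$, search by dovetailing for an $n$ such that $\mathbf M(\langle i,0\rangle,\ldots,\langle i,n\rangle)$ is an index $j$ with
$$\{\langle i,0\rangle,\ldots,\langle i,n+1\rangle\}\subseteq G_j,$$
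and let $f(i)$ be the first $n$ found. The search ends because $\mathbf M$ identifies $X_i$. Thus $f$ is total recursive, say $f=\varphi_e$.

Then $e\in K$, and $\langle e,0\rangle,\ldots,\langle e,f(e)\rangle,\#,\#,\ldots$ is a text for $F_e\in\mathcal L$. By the definition of $f$, the conjecture of $\mathbf M$ just before the first pause is a proper superset of $F_e$. Being conservative, $\mathbf M$ keeps this wrong conjecture forever, a contradiction. ∎
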